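# A Two-Lineage Criterion for the Central Limit Theorem of Nested Twisted Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the normalizing constant estimator of nested twisted SMC with $K$ particles, $M$ inner samples and $T$ frames. The existing central limit theorem fixes $T$ and sends $K\to\infty$. We let all three parameters vary, allow any $K\ge1$, and make no mixing or Markov assumption. Under uniform bounds on the twist error and the inner noise, the log estimator satisfies a functional CLT *if and only if* a weak law of large numbers holds along a chain of two target lineages. The limiting variance is an explicit expectation under this chain. When the CLT holds, this variance agrees asymptotically with the classical one if $T=O(K)$, and can be smaller by an arbitrary factor if $K\ll T$.

## 1. Introduction

Conditional generation of molecular trajectories often involves many frames, few particles, and a reward that remembers early events, such as which gate was crossed first. The target is the path law
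$$Q(dx_{1:T})=\frac1Z\,r(x_{1:T})\prod_{t=1}^Tp_t(dx_t\mid x_{0:t-1}).\tag{1}$$
Jiang (2026) samples from (1) by nested twisted SMC. The main theorem of that paper states that, for a fixed model,
$$\sqrt K\,(\hat Z_T/Z-1)\Rightarrow\mathcal N(0,\sigma_\infty^2)\qquad\text{as }K\to\infty.\tag{2}$$
Under a stability condition, $\sigma^2_\infty$ is approximated there by a sum $\sum_t(R_t+D_t/M)$ of resampling error and inner noise.

In the limit (2), a typical pair of particles has no common ancestor. Resampling gives two particles the same parent with probability of order $1/K$ per step, so this picture changes once $T$ is comparable to $K$. We determine when the CLT survives and what its variance becomes.

The answer involves two trajectories that evolve under $Q$ and merge with probability $1/K$ per step. The functional CLT holds exactly when an explicit sum along this pair concentrates (Theorem 1), and the mean $\sigma_K^2$ of that sum replaces $\sigma_\infty^2$. Sections 4–6 develop this result.

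## 2. Related Work

Fixed-horizon CLTs are developed in Del Moral (2004) and Chopin (2004). They were carried over to nested SMC by Naesseth et al. (2015; 2019), and to learned twists by Jiang (2026) and Fan et al. (2026). Golowich et al. (2026) and Zhu & Lu (2026) bound the finite-sample error of SMC with approximate value functions, without identifying limit laws. Whiteley & Lee (2014) study the growth of the second moment in $T$ for fixed $K$.

The closest result is the lognormal CLT of Bérard et al. (2014). It assumes $T/K\to\alpha\in(0,\infty)$, potentials with uniformly bounded ratios, and uniform exponential forgetting, and it has the classical variance. Our condition is necessary as well as sufficient, requires no forgetting, and covers $K\ll T$, including fixed $K$. For multinomial resampling, their theorem follows from Corollary 1.

**Borrowed tools.** The martingale $L_t$ below is standard (Del Moral, 2004; Chan & Lai, 2013). The second-moment identity in Lemma 2(i) is a nested version of the coalescent representation of Cérou et al. (2011). Our two-lineage chain describes a sample of size two from a neutral Wright–Fisher population; see Koskela et al. (2020) for SMC genealogies. Lemma 3 is an instance of a classical martingale principle (Rootzén, 1977). To our knowledge, the two-lineage criterion and the CLT with variance $\sigma_K^2$ are new.

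## 3. SMC Ingredients

Frames take values in a standard Borel space, and $x,y$ denote prefixes of trajectories. Kernels and twists may depend on the whole prefix. The twists $\hat\psi_t$ are positive, with $\hat\psi_0=1$, $\hat\psi_T=r$, and finite reference means $Z_t$.

We analyze Algorithm 1 of Jiang (2026) with a general twist and multinomial resampling. Start from $\mu_0=\delta_{x_0}$ and $\hat Z_0=1$. At step $t$, independently for $k=1,\dots,K$:

1. Draw a parent $x^k\sim\mu_{t-1}$ and $M$ independent extensions $y^{k,j}$ from $p_t(\cdot\mid x^k)$.
2. Select $y^k$ among them with probabilities proportional to $\hat\psi_t(y^{k,j})$.
3. Set $w^k=\frac1M\sum_j\hat\psi_t(y^{k,j})/\hat\psi_{t-1}(x^k)$.

Then put $\mu_t\propto\sum_kw^k\delta_{y^k}$ and $\hat Z_t=\hat Z_{t-1}\frac1K\sum_kw^k$. Let $\mathcal F_t$ be the history through step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

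The optimal twist $\psi_t^*$ is the conditional mean of $r$ given $x_{0:t}$ under the reference law. Define
$$\rho_t=\frac{Z_t\psi_t^*}{Z\hat\psi_t},\qquad \ell_t=\frac{\psi_t^*}{\psi_{t-1}^*},\qquad q_t=\ell_tp_t,\qquad\hat q_t\propto\hat\psi_tp_t.$$
Thus $\rho_t$ is the twist error, with $\rho_0=\rho_T=1$, and $q_t$ is the transition kernel of $Q$.

We consider sequences of problems in which the model, the twists and $K,M,T$ may all vary.

**Assumption 1.** There are a fixed constant $C_0$ and a number $\varepsilon>0$, which may vary, such that for all $t$ and all prefixes
$$|\log\rho_t|\le\varepsilon,\qquad\|\ell_t-1\|_{L^6(p_t)}\le\varepsilon\sqrt M,\qquad\varepsilon\le C_0,\qquad s^2:=\frac{T\varepsilon^2}K\le C_0.$$

This assumption is in force throughout, and $C$ denotes constants depending only on $C_0$. The first two bounds hold with constant $\varepsilon$ under the action-level coverage and $L_\infty$ conditions of Golowich et al. (2026). An accurate twist and a large $M$ make $\varepsilon$ small, which permits $K\ll T$.

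For prefixes $x,x'$ of length $t-1$, put $\lambda=\log\rho_{t-1}(x)-\log\rho_{t-1}(x')$ and
$$a_t(x)=\tfrac1M\chi^2\big(q_t(\cdot|x)\,\|\,p_t(\cdot|x)\big)+\big(1-\tfrac1M\big)\chi^2\big(q_t(\cdot|x)\,\|\,\hat q_t(\cdot|x)\big),$$
$$d_t(x,x')=\underbrace{\cosh\lambda-1}_{\text{resampling}}+\underbrace{\tfrac12\big(e^{\lambda}a_t(x)+e^{-\lambda}a_t(x')\big)}_{\text{inner step}}.\tag{3}$$
Finally, define
$$L_t=\frac{\hat Z_t}{Z_t}\mu_t(\rho_t),\qquad\nu_t=\frac{\rho_t\mu_t}{\mu_t(\rho_t)},\qquad\Gamma_t=L_t\nu_t,\qquad\Pi_t=\Gamma_t\otimes\Gamma_t.$$

**Lemma 1 (One step of nested SMC).** *Given $\mathcal F_{t-1}$, we have $\Gamma_t=\frac{L_{t-1}}K\sum_k\xi^k\delta_{y^k}$ for iid pairs $(\xi^k,y^k)$ with $\xi^k>0$ and*
$$\mathbb E_{t-1}[\xi f(y)]=\nu_{t-1}(q_tf),\quad\mathbb E_{t-1}(\xi-1)^2=\nu_{t-1}^{\otimes2}(d_t),\quad\mathbb E_{t-1}|\xi-1|^6\le C\varepsilon^6.$$
*Moreover $0\le d_t\le C\varepsilon^2$, $L_t=\mathbb E_t[\hat Z_T/Z]$, and for $u\le t$*
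$$\mathbb EL_t^6\le C,\qquad\mathbb E_u\big|(L_t/L_u)^2-1\big|\le C\sqrt{(t-u)/T}.\tag{4}$$

The results of Sections 3–5 are proved in Appendix A.

## 4. Take 1: the variance with finitely many particles

The **two-lineage chain** $S_t$ is a pair of prefixes of length $t$, started from $S_0=(x_0,x_0)$. At step $t$:

- With probability $1-1/K$, the two prefixes are extended independently by $q_t$.
- With probability $1/K$, they *merge*: one of them, chosen uniformly, is extended by $q_t$, and both coordinates take the resulting value.

The chain carries no weights and depends only on $Q$ and $K$. Let $\pi_t$ be the law of $S_t$, and set
$$A_n=\sum_{t=1}^nd_t(S_{t-1}),\qquad\sigma_K^2=\mathbb EA_T.\tag{5}$$
For $K=\infty$ there are no merges.

To interpret (5), let $X\sim Q$ and define
$$e_{u,t}=\mathbb E\big(\mathbb E[\log\rho_t\mid X_{0:u}]-\mathbb E[\log\rho_t\mid X_{0:u-1}]\big)^2,\qquad D_t^*=\mathbb E\,\chi^2(q_t\|p_t).$$
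So $e_{u,t}$ is the part of the variance of $\log\rho_t$ that is created at frame $u$.

**Proposition 1 (Variance decomposition).** *The value $\sigma_\infty^2$ given by (5) is the variance in (2). With $\delta=\max_t\|\log\rho_t\|_\infty$, for every $1\le K\le\infty$ the number $\sigma_K^2$ lies within a factor $e^{4\delta}$ of*
$$\sum_{t=1}^T\Big[\sum_{u=1}^t\big(1-\tfrac1K\big)^{t-u+1}e_{u,t}+\big(1-\tfrac1M\big)e_{t,t}+\frac{D_t^*}M\Big].\tag{6}$$

Twist error created much more than $K$ frames ago is therefore discounted. The particles inherit it from a common ancestor, so it no longer affects resampling.

## 5. Take 2: comparing two lineages with the population

**Lemma 2 (Comparison).** *Let $u\le t$ and let $F$ be a bounded function of two prefixes.*

*(i) There are positive weights $z_t$, each determined by the $t$-th transition of the chain, such that the operator $\mathsf M_tF=\mathbb E[z_tF(S_t)\mid S_{t-1}=\cdot\,]$ and the product $W_{u,t}=\prod_{u<j\le t}z_j$ satisfy*
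$$\mathbb E_{t-1}\Pi_tF=\Pi_{t-1}(\mathsf M_tF),\qquad\mathbb E[(W_{u,t}-1)^2\mid S_u]\le C(t-u)/T.$$

*(ii) We have*
$$\big|\mathbb E_u\nu_t^{\otimes2}F-\nu_u^{\otimes2}\big(\mathbb E[F(S_t)\mid S_u=\cdot\,]\big)\big|\le C\|F\|_\infty\sqrt{(t-u)/T}.$$

*(iii) Suppose $0\le F\le1$. If one of $\mathbb E\nu_t^{\otimes2}F$, $\mathbb E\Pi_tF$, $\pi_tF$ is at most $\theta\le1$, then all three are at most $C(\theta^{1/4}+1/T)$.*

The population counterpart of $A_n/(T\varepsilon^2)$ is
$$V_n=\frac1{T\varepsilon^2}\sum_{t=1}^n\nu_{t-1}^{\otimes2}(d_t).$$
Suppose $T\to\infty$ and $s\to s_\infty\ge0$. Let $c$ be continuous and nondecreasing on $[0,1]$ with $c(0)=0$, and let $B$ be a Brownian motion. The *functional CLT with variance function $c$* is the statement
$$\Big(\frac1s\log L_{\lfloor\tau T\rfloor}\Big)_{\tau\in[0,1]}\Rightarrow\Big(B(c(\tau))-\frac{s_\infty}2c(\tau)\Big)_{\tau\in[0,1]}\quad\text{in }D[0,1].\tag{7}$$

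**Lemma 3 (Martingale criterion).** *Statement (7) holds if and only if $V_{\lfloor\tau T\rfloor}\to c(\tau)$ in probability for every $\tau$.*

## 6. Take 3: a necessary and sufficient condition

Lemma 3 still refers to the interacting system. Since $V_n$ averages over $K^2$ pairs, it could conceivably concentrate even when $A_n$ does not. The main step of our proof shows that resampling rules this out unless $T=o(K)$.

**Theorem 1 (CLT for any number of particles).** *Under Assumption 1, consider the condition*
$$\max_{n\le T}\operatorname{Var}(A_n)=o\big(\varepsilon^4(T+K)^2\big).\tag{LLN}$$

*(i) Suppose $T\to\infty$ and $s\to s_\infty$, with $K\ge1$ and $M\ge1$ otherwise arbitrary. The functional CLT (7) holds if and only if (LLN) holds and $\mathbb EA_{\lfloor\tau T\rfloor}/(T\varepsilon^2)\to c(\tau)$ for every $\tau$.*

*(ii) Suppose $KT\to\infty$, $\liminf\sigma_K^2/(T\varepsilon^2)>0$, and (LLN) holds. Then*
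$$\frac{\sqrt K}{\sigma_K}\Big(\log\frac{\hat Z_T}Z+\frac{\sigma_K^2}{2K}\Big)\Rightarrow\mathcal N(0,1).\tag{8}$$

In particular, if (LLN) fails, then (7) fails for every choice of $c$.

**Corollary 1.**

*(a) If $T=o(K)$, then (LLN) always holds.*

*(b) If $K\to\infty$, $T=O(K)$ and (LLN) holds, then $\sigma_K^2=\sigma_\infty^2+o(T\varepsilon^2)$.*

*(c) Suppose $p_t,q_t,\rho_t$ depend on a prefix only through its last frame. Suppose also that, from any starting time, the $m$-step transition laws of $Q$ from any two frames are within total variation distance $1/4$, where $m=o(T+K)$. Then (LLN) holds.*

Both results are proved in Appendix B. For a fixed model, (a) and (b) reduce (8) to (2).

In the setting of Bérard et al. (2014), take $M=1$ and let $\hat\psi_t$ be the running product of the potentials. Their Lemma 3.1 bounds $|\log\rho_t|$ and $\ell_t$. The multi-step kernels of $Q$ are their contracting kernels reweighted by functions bounded above and below. Hence (c) applies with bounded $m$, and (b) gives their variance.

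## 7. Examples

### 7.1. A slow mode changes the variance

Let $x_t\in\{\pm1\}$ be a Markov chain with $\mathbb E[x_t\mid x_{t-1}]=\beta x_{t-1}$, where $0\le\beta<1$, and put $\kappa=1-\beta^2$. Take $r\equiv1$, $M=1$, and the erroneous twist $\hat\psi_t=e^{-\eta x_t}$ for $1\le t<T$. Let
$$\eta\to0,\qquad T\eta^2=O(K),\qquad\kappa T\to\infty,\qquad(K-1)\kappa\to\theta\in(0,\infty).$$
Assumption 1 holds with $\varepsilon=2\eta$, and Corollary 1(c) applies with $m=O(1/\kappa)$.

For $t<T$ we have $e_{u,t}=\eta^2\kappa\beta^{2(t-u)}$. Summing the geometric series in (6) gives
$$\sigma_K^2\sim T\eta^2\frac{\theta}{1+\theta},\qquad\sigma_\infty^2\sim T\eta^2.$$
So (8) holds, and the classical variance is too large by the arbitrary factor $1+1/\theta$. This can happen with $K$ fixed. It can also happen with $K\to\infty$ and $\hat Z_T/Z\to1$ in probability.

### 7.2. Route history can destroy the CLT

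Let the $x_t$ be iid uniform signs. Take
$$r=\prod_{t=2}^T\big(1+\tfrac12x_tI_t\big),\qquad I_t=\mathbf 1\{x_1=1\},$$
with the optimal twist and $\varepsilon^2=1/(4M)$. Then $a_1=0$, $a_t=\varepsilon^2I_t$ for $t\ge2$, and $\sigma_K^2=\sigma_\infty^2=(T-1)\varepsilon^2/2$.

The sum $A_T$ takes each of the values $0$ and $(T-1)\varepsilon^2$ with probability at least $1/4$. As $T\to\infty$, (LLN) therefore holds exactly when $T=o(K)$. Thus Corollary 1(a) is sharp even for a perfect twist.

When $s_\infty>0$, the terminal statement (8) fails too. By formula (10) in Appendix A, $\mathsf M_t$ acts on functions $\frac12(f(x_1)+f(x_1'))$ by replacing $f$ with $(1+a_t/K)f$, for $t\geq 2$. Hence
$$\mathbb EL_T^2=\tfrac12+\tfrac12(1+\varepsilon^2/K)^{T-1}\to\tfrac12\big(1+e^{s_\infty^2}\big).$$
By (4), statement (8) would force the strictly smaller limit $e^{s_\infty^2/2}$.

### 7.3. Forgetting is not necessary

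In the previous example, take $I_t=\mathbf 1\{x_1=(-1)^t\}$ instead. The weight distribution still depends on the first frame at all later times. However, after step 1 each coordinate of the two-lineage chain changes its first frame at most once. So $A_n=n\varepsilon^2/2+O(\varepsilon^2)$ surely, and (8) holds as $T\to\infty$ for every $K$ allowed by Assumption 1.

## 8. Conclusion

Two unweighted target lineages determine whether nested twisted SMC has Gaussian functional fluctuations, and they determine the variance. The result has three limits. Assumption 1 is stronger than the moment conditions needed at a fixed horizon. Necessity concerns the functional statement (7), and we do not characterize convergence of the terminal value alone. The range $T\varepsilon^2/K\to\infty$ is not covered.

---

Appendix A proves the lemmas and Proposition 1. Appendix B proves Theorem 1 and Corollary 1.

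## A. Proof Details

### A.1. Omitted Proofs from Section 3

*Proof of Lemma 1.* Fix a parent $x$, with candidates $y^1,\dots,y^M$, selected extension $y$ and weight $w$. Write $\mathbb E^x$ for expectation over this inner step. With $\phi=\ell_t/\rho_t$, put
$$U=\frac{Z_{t-1}\,w\,\rho_t(y)}{Z_t\,\rho_{t-1}(x)}=\rho_t(y)\,\frac1M\sum_j\phi(y^j).$$
Selection is proportional to $\phi$. Averaging over the selection and then over the candidates gives
$$\mathbb E^x[Uf(y)]=q_tf(x),\qquad\mathbb E^xU^2=\tfrac1Mp_t(\ell_t^2)+\big(1-\tfrac1M\big)q_t(1/\rho_t)\,q_t(\rho_t)=1+a_t(x).\tag{9}$$
The last equality uses $\hat q_t\propto q_t/\rho_t$.

The variable $U$ lies within a factor $e^{2\varepsilon}$ of $\frac1M\sum_j\ell_t(y^j)$. The Marcinkiewicz–Zygmund inequality and Assumption 1 therefore give $\|U-1\|_6\le C\varepsilon$. In particular $a_t\le C\varepsilon^2$, and hence $0\le d_t\le C\varepsilon^2$.

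Now draw $x\sim\mu_{t-1}$ and set $\xi=\rho_{t-1}(x)U/\mu_{t-1}(\rho_{t-1})$. The formula for $\Gamma_t$ follows from the definitions. Since $1/\mu_{t-1}(\rho_{t-1})=\nu_{t-1}(1/\rho_{t-1})$, (9) gives the stated first moment and
$$\mathbb E_{t-1}\xi^2=\nu_{t-1}(1/\rho_{t-1})\;\nu_{t-1}\big(\rho_{t-1}(1+a_t)\big)=1+\nu_{t-1}^{\otimes2}(d_t).$$
The sixth-moment bound holds because $\xi$ is within a factor $e^{2\varepsilon}$ of $U$.

The ratio $\bar\xi_t=L_t/L_{t-1}=\frac1K\sum_k\xi^k$ has conditional mean one, and $L_T=\hat Z_T/Z$. So $L_t=\mathbb E_t[\hat Z_T/Z]$. A second use of Marcinkiewicz–Zygmund gives
$$\big(\mathbb E_{t-1}|\bar\xi_t-1|^6\big)^{1/6}\le C\varepsilon/\sqrt K=Cs/\sqrt T.$$
Consequently $\mathbb E_{t-1}\bar\xi_t^{\,j}\le1+C/T$ for $j=2,6$. Iterating yields $\mathbb EL_t^6\le C$ and $\mathbb E_u(L_t/L_u-1)^2\le C(t-u)/T$. Cauchy–Schwarz completes (4). ∎

### A.2. Omitted Proofs from Section 4

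*Proof of Proposition 1.* In Equation (22) of Jiang (2026), the normalized weight is $wZ_{t-1}/Z_t$ and the future factor is $\rho_t$. The $t$-th term is thus the variance of $\rho_{t-1}(x)U$ when $x$ has density $1/\rho_{t-1}$ relative to the prefix marginal of $Q$. By (9) it equals $Q(\rho_{t-1}(1+a_t))-1$. This is $Q^{\otimes2}(d_t)$, because $Q(1/\rho_{t-1})=1$.

For $|\lambda|\le2\delta$ we have $\lambda^2/2\le\cosh\lambda-1\le e^{2\delta}\lambda^2/2$. Also $\chi^2(q_t\|\hat q_t)$ is the mean of $\cosh(\log\rho_t(y)-\log\rho_t(y'))-1$ for independent $y,y'\sim q_t$. Its mean under $Q$ therefore lies between $e_{t,t}$ and $e^{2\delta}e_{t,t}$. Both coordinates of $S_{t-1}$ follow $Q$. So the inner term of (3) contributes the last two terms of (6), within a factor $e^{4\delta}$.

Let $j$ be the last merge time up to $t$, with $j=0$ if there is none. Given $j$, the pair $S_t=(X,X')$ shares a prefix of length $j$ drawn from $Q$, and continues independently. Orthogonality of martingale increments gives
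$$\tfrac12\mathbb E\big(\log\rho_t(X)-\log\rho_t(X')\big)^2=\sum_{u\le t}\mathbb P(j<u)\,e_{u,t}=\sum_{u\le t}\big(1-\tfrac1K\big)^{t-u+1}e_{u,t}.$$
Sum over $t$, using $\rho_0=\rho_T=1$. ∎

### A.3. Omitted Proofs from Section 5

*Proof of Lemma 2.* **(i)** Tilt the law of the inner step by $U$, so that $y\sim q_t(\cdot\mid x)$. Let $\omega_t(y)$ be the conditional mean of $U$ given $y$ under this tilted law. Then $\mathbb E^x[U^2f(y)]=q_t(\omega_tf)(x)$. By (9) and Jensen's inequality,
$$q_t\omega_t=1+a_t,\qquad q_t\big((\omega_t-1)^2\big)\le\mathbb E^x[U(U-1)^2]\le C\varepsilon^2,\qquad q_t(1/\omega_t)\le1.$$

Set $z_t=1$ if there is no merge. If $x$ is extended to $y$ and $x'$ is discarded, set $z_t=\omega_t(y)\rho_{t-1}(x)/\rho_{t-1}(x')$. Writing $F^\circ(y)=F(y,y)$, we get
$$\mathsf M_tF(x,x')=\big(1-\tfrac1K\big)q_t^{\otimes2}F(x,x')+\tfrac1{2K}\Big[e^\lambda q_t(\omega_tF^\circ)(x)+e^{-\lambda}q_t(\omega_tF^\circ)(x')\Big].\tag{10}$$
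Separating distinct and equal particle indices in $\Pi_t$ gives $\mathbb E_{t-1}\Pi_tF=\Pi_{t-1}(\mathsf M_tF)$.

Given $S_{t-1}$, and using $\varepsilon^2/K\le C/T$,
$$\mathbb Ez_t=1+\frac{d_t}K,\qquad\mathbb E(z_t-1)^2\le\frac CT,\qquad\mathbb E\frac1{z_t}\le1+\frac{\cosh\lambda-1}K\le1+\frac CT.$$
Hence, given $S_u$, the product $W_{u,t}$ has mean at least one and second moment at most $(1+C/T)^{t-u}$. This proves (i). We also obtain $\mathbb E[1/W_{0,t}]\le C$.

**(ii)** Iterating (i) gives
$$\mathbb E_u\big[(L_t/L_u)^2\nu_t^{\otimes2}F\big]=\nu_u^{\otimes2}\big(\mathbb E[W_{u,t}F(S_t)\mid S_u=\cdot\,]\big).$$
Remove the weight on the left using (4), and the weight on the right using (i).

**(iii)** We have $\mathbb E\Pi_tF=\mathbb E[L_t^2\nu_t^{\otimes2}F]=\mathbb E[W_{0,t}F(S_t)]$. Cauchy–Schwarz gives
$$\mathbb E\Pi_tF\le C(\mathbb E\nu_t^{\otimes2}F)^{1/2},\qquad\mathbb E\Pi_tF\le C(\pi_tF)^{1/2},\qquad\pi_tF\le C(\mathbb E\Pi_tF)^{1/2}.$$
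Let $\Omega$ be the event that $\bar\xi_j\ge1/2$ for all $j\le t$. By the fourth moment of $\bar\xi_j-1$, we have $\mathbb P(\Omega^c)\le C/T$. The inequality
$$v^{-2}\mathbf 1_{v\ge1/2}\le1-2(v-1)+8(v-1)^2\qquad(v>0)$$
gives $\mathbb E[L_t^{-2};\Omega]\le C$. Cauchy–Schwarz then yields $\mathbb E\nu_t^{\otimes2}F\le C(\mathbb E\Pi_tF)^{1/2}+C/T$. These four bounds imply (iii). ∎

*Proof of Lemma 3.* The martingale $N_n=s^{-1}\sum_{t\le n}(\bar\xi_t-1)$ has predictable variation $V_n$. Its increments have fourth moments at most $C/T^2$, and those of $V$ lie in $[0,C/T]$.

With probability $1-O(1/T)$, all $|\bar\xi_t-1|\le1/2$. Moreover $s^{-1}\sum_t\mathbb E|\bar\xi_t-1|^3\le C/\sqrt T$. The martingale $\sum_{t\le n}(N_t-N_{t-1})^2-V_n$ has second moment at most $C/T$. Taylor's formula and Doob's inequality give
$$\max_n\big|s^{-1}\log L_n-N_n+\tfrac s2V_n\big|\to0\quad\text{in probability}.\tag{11}$$

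We use the martingale functional CLT (Jacod & Shiryaev, 2003, Theorem VIII.3.33). It states that a martingale array satisfying the Lindeberg condition converges to $B\circ c$ if its predictable variation converges pointwise in probability to a continuous deterministic $c$. The fourth-moment bound gives the Lindeberg condition. With (11), this proves the "if" part.

Conversely, fix $\tau$ and an integer $J$. Let $\Sigma_J$ be the sum of the squared increments of $N-\frac s2V$ over the grid $\lfloor j\tau T/J\rfloor$, $0\le j\le J$. For $T\ge J$, each grid increment of $N$ has fourth moment at most $C/J^2$ by Burkholder's inequality, and each grid increment of $V$ is at most $C/J$. The squared grid increments of $N$ minus the grid increments of $V$ are martingale differences. Therefore
$$\mathbb E|\Sigma_J-V_{\lfloor\tau T\rfloor}|\le C/\sqrt J.$$
Under (7), $\Sigma_J$ converges in law to the corresponding sum for the limit process. That sum tends to $c(\tau)$ in probability as $J\to\infty$. ∎

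## B. Variance Analysis

We first prove Theorem 1(i). By Lemma 3, it suffices to show that its two-lineage conditions are equivalent to
$$V_{\lfloor\tau T\rfloor}\to c(\tau)\quad\text{in probability for every }\tau.\tag{12}$$
Passing to subsequences, we may assume $T/K\to\alpha\in[0,\infty]$.

### B.1. One-step fluctuations

Put $\gamma=\Gamma_{t-1}q_t$, $\Delta=\Gamma_t-\gamma$ and $L=L_{t-1}$, suppressing the index $t$. Given $\mathcal F_{t-1}$, the measure $\Delta$ is $L/K$ times a sum of $K$ iid centered signed measures. The $k$-th has total variation norm at most $\xi^k+1$.

In the conditional mean of a tensor power of $\Delta$, every term with an unrepeated index vanishes. Thus, for bounded $\mathcal F_{t-1}$-measurable test functions,
$$\mathbb E_{t-1}\Delta^{\otimes2}\Phi=\tfrac1K\big(L^2\,\mathbb E_{t-1}[\xi^2\Phi(y,y)]-\gamma^{\otimes2}\Phi\big),\tag{13}$$
$$|\mathbb E_{t-1}\Delta^{\otimes j}\Phi|\le C\|\Phi\|_\infty L^jK^{-\lceil j/2\rceil},\qquad j=2,3,4.\tag{14}$$
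Jensen's inequality in (13) gives the lower bound
$$\mathbb E_{t-1}\Delta(g)^2\ge\tfrac1K\big(\gamma(|g|)^2-\gamma(g)^2\big).\tag{15}$$
Finally, let $F$ be deterministic and symmetric, and put $g(y)=\gamma(F(y,\cdot))$. Then
$$\Pi_tF=\Pi_{t-1}(q_t^{\otimes2}F)+2\Delta(g)+\Delta^{\otimes2}F,\qquad\|\Delta^{\otimes2}F\|_2\le C\|F\|_\infty/K,\tag{16}$$
where the bound follows from (14) with $j=4$ and (4).

### B.2. Short horizons: $\alpha=0$

Here (LLN) is automatic, since $0\le A_n\le CT\varepsilon^2$.

Fix $t$ and a symmetric function $F$ of two length-$t$ prefixes with $|F|\le1$. For $u\le t$, let $F_u$ be its mean when two length-$u$ prefixes are continued independently under $Q$. Telescope $\Pi_uF_u$ using (16). The linear terms are martingale differences with second moments at most $C/K$. Hence
$$\|\Pi_tF-Q^{\otimes2}F\|_2\le C\big(\sqrt{T/K}+T/K\big).$$
The case $F=1$ bounds $\|L_t^2-1\|_2$, so the same estimate holds with $\nu_t^{\otimes2}$ in place of $\Pi_t$.

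A merge occurs with probability at most $T/K$, so $|\pi_tF-Q^{\otimes2}F|\le2T/K$. Applying these estimates to each $d_t$ gives
$$\max_n\mathbb E\Big|V_n-\frac{\mathbb EA_n}{T\varepsilon^2}\Big|\to0.\tag{17}$$
This proves the equivalence when $\alpha=0$. The proof of (17) did not use $T\to\infty$.

### B.3. Sufficiency when $\alpha>0$

Either side of the claimed equivalence forces $c$ to be $C$-Lipschitz. Define
$$f_t=\frac{d_t}{T\varepsilon^2}-c\big(\tfrac tT\big)+c\big(\tfrac{t-1}T\big),\qquad\bar A_n=\sum_{t\le n}f_t(S_{t-1}),\qquad\bar V_n=\sum_{t\le n}\nu_{t-1}^{\otimes2}f_t.$$
Then $|f_t|\le C/T$, so both sums are bounded and Lipschitz in $n/T$. Since $K=O(T)$, the equivalence becomes
$$\max_n\mathbb E\bar A_n^2\to0\quad\Longleftrightarrow\quad\max_n\mathbb E\bar V_n^2\to0.\tag{18}$$

Let $H_{u,n}=\mathbb E[\bar A_n-\bar A_u\mid S_u=\cdot\,]$. Summing Lemma 2(ii) over time gives
$$\big|\mathbb E_u[\bar V_n-\bar V_u]-\nu_u^{\otimes2}H_{u,n}\big|\le C\big((n-u)/T\big)^{3/2}.\tag{19}$$

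Assume the left side of (18). Fix $J$ and split $(0,n]$ into at most $J$ blocks $(u,u']$ of length at most $2T/J$. We bound three contributions to $\bar V_n$:

- The block increments of $\bar V$ minus their conditional means are orthogonal, so their sum has $L^2$ norm at most $C/\sqrt J$.
- The errors in (19) add up to at most $C/\sqrt J$.
- For each block, $\pi_u|H_{u,u'}|\le\mathbb E|\bar A_{u'}-\bar A_u|\to0$. Lemma 2(iii) then gives $\mathbb E\nu_u^{\otimes2}|H_{u,u'}|\to0$.

Thus $\limsup\max_n\mathbb E|\bar V_n|\le C/\sqrt J$. Letting $J\to\infty$ and using boundedness proves the right side of (18).

### B.4. Necessity: reduction to one block

Now assume the right side of (18). We claim that for each fixed $J$, uniformly over blocks $(u,n]$ of length at most $2T/J$,
$$\frac1T\sum_{u\le t<n}\pi_t|H_{t,n}|\le CJ^{-5/2}+o(1).\tag{20}$$
This suffices. Indeed, expanding the square and conditioning gives
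$$\mathbb E(\bar A_n-\bar A_u)^2\le2\sum_{u\le t<n}\pi_t(f_{t+1}H_{t,n})\le CJ^{-5/2}+o(1).$$
Summing $L^2$ norms over at most $J$ blocks yields $\limsup\max_n\|\bar A_n\|_2\le CJ^{-1/4}$, and we let $J\to\infty$.

We prove (20) in two cases. By concavity, Lemma 2(iii) also applies to averages over $t$.

### B.5. Necessity when $\alpha=\infty$

Write $H_t=H_{t,n}$ and $h_t=q_{t+1}H_{t+1}^\circ$ for $t<n$. First,
$$\big|H_t(x,x')-\tfrac12\big(h_t(x)+h_t(x')\big)\big|\le CK/T.\tag{21}$$
To see this, compare the chain started at $(x,x')$ with the same chain forced to merge at step $t+1$. In the second chain, the mean of $\bar A_n-\bar A_{t+1}$ is $\frac12(h_t(x)+h_t(x'))$.

Let $j$ be the first merge time after $t+1$. Given $j\le n$, in both chains $S_j$ consists of two copies of a $Q$-continuation of a uniform choice among $x,x'$. The expected contributions after $j$ therefore agree. Those up to $j\wedge n$ have mean absolute size at most $C(K+1)/T$. This proves (21).

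Next, the martingale $\bar A_t+H_t(S_t)$ is bounded. Considering the two possible merges shows that its conditional variance at step $t+1$ is at least $(h_t(x)-h_t(x'))^2/(4K)$ when $S_t=(x,x')$. Hence
$$\frac1T\sum_{t<n}\pi_t\big[(h_t(x)-h_t(x'))^2\big]\le CK/T\to0.$$
By (21),
$$\nu_t^{\otimes2}\big|H_t-\nu_t^{\otimes2}H_t\big|\le\nu_t^{\otimes2}|h_t(x)-h_t(x')|+CK/T.$$
Lemma 2(iii) now gives
$$\frac1T\sum_{t<n}\mathbb E\,\nu_t^{\otimes2}\big|H_t-\nu_t^{\otimes2}H_t\big|\to0.$$

For $u\le t<n$, (19) gives $|\nu_t^{\otimes2}H_t|\le C_1J^{-3/2}+|\mathbb E_t[\bar V_n-\bar V_t]|$ for a constant $C_1$. The last term tends to zero in $L^1$, uniformly in $t$ and $n$. Therefore
$$\frac1T\sum_{u\le t<n}\mathbb E\,\nu_t^{\otimes2}\big(|H_t|-C_1J^{-3/2}\big)_+\to0.$$
Lemma 2(iii) transfers this to $\pi_t$, which proves (20).

### B.6. Necessity when $0<\alpha<\infty$

Here $K\to\infty$, and constants may also depend on $\alpha$. We use the lower bound (15) twice, once for each coordinate of the pair.

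Define $F_n=0$ and $F_{t-1}=f_t+\mathsf M_tF_t$. Equivalently,
$$F_t=\sum_{t<j\le n}\mathbb E[W_{t,j-1}f_j(S_{j-1})\mid S_t=\cdot\,].$$
These functions are symmetric. By Lemma 2(i) and (10),
$$|F_t|\le C,\qquad|F_t-H_{t,n}|\le C\big((n-t)/T\big)^{3/2},\qquad|F_{t-1}-q_t^{\otimes2}F_t|\le C/K.\tag{22}$$
So (20) follows once we show
$$\frac1T\sum_{t<n}\pi_t|F_t|\to0.\tag{23}$$

**Step 1: the average over both coordinates is small.** Let
$$Y_m=\sum_{t\le m}\Pi_{t-1}f_t=\sum_{t\le m}L_{t-1}^2(\bar V_t-\bar V_{t-1}).$$
Split $(0,m]$ into at most $J'$ blocks of length at most $2T/J'$, and freeze $L^2$ at the start of each block. By (4), this changes $Y_m$ by at most $C/\sqrt{J'}$ in $L^1$. The frozen sum tends to zero in $L^1$ by Cauchy–Schwarz. Letting $J'\to\infty$ gives $\max_m\mathbb E|Y_m|\to0$. Since $\|Y_m\|_3\le C$ by (4), also $\max_m\mathbb EY_m^2\to0$.

By Lemma 2(i), $G_t:=Y_t+\Pi_tF_t$ equals $\mathbb E_tY_n$. Consequently
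$$\max_{t\le n}\mathbb E(\Pi_tF_t)^2\to0,\qquad\sum_{t\le n}\mathbb E(G_t-G_{t-1})^2\to0.\tag{24}$$

**Step 2: the average over one coordinate is small.** Use the notation of Section B.1 with $g(y)=\gamma(F_t(y,\cdot))$. By (16), $G_t-G_{t-1}$ differs from $2\Delta(g)$ by at most $C/K$ in $L^2$. So (24) gives $\sum_t\mathbb E\Delta(g)^2\to0$.

By (22), $\gamma(g)=\Pi_{t-1}F_{t-1}+O(L^2/K)$. This tends to zero in $L^2$, uniformly in $t$. Inequality (15) now yields
$$\frac1K\sum_{t\le n}\mathbb E\,\gamma(|g|)^2\to0.\tag{25}$$

**Step 3: the function itself is small.** Consider the cubic functional
$$\Psi_t=\int\Gamma_t(dy)\,\big(\Gamma_t(F_t(y,\cdot))\big)^2.$$
It is nonnegative, and $\Psi_n=0$. Put $D(y)=\Delta(F_t(y,\cdot))$, so that $\Psi_t=(\gamma+\Delta)\big((g+D)^2\big)$. The terms linear in $\Delta$ have conditional mean zero, so
$$\mathbb E_{t-1}\Psi_t=\gamma(g^2)+\mathbb E_{t-1}\gamma(D^2)+2\,\mathbb E_{t-1}\Delta(gD)+\mathbb E_{t-1}\Delta(D^2).$$

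Let $\mathcal R_t=L^2\gamma(|g|)^{1/2}+L^3/K$. Since $|g|\le CL$ and $\gamma$ has mass $L$, we have $\gamma(g^2)\le CL\,\gamma(|g|)\le C\mathcal R_t$. We bound the four terms in turn.

1. By (22), $\Gamma_{t-1}(F_{t-1}(x,\cdot))=q_tg(x)+O(L/K)$. Jensen's inequality gives $\gamma(g^2)\ge\Psi_{t-1}-C\mathcal R_t/K$.

2. Apply (15) to $F_t(y,\cdot)$ and integrate against $\gamma(dy)$. Cauchy–Schwarz and (22) give
$$K\,\mathbb E_{t-1}\gamma(D^2)\ge\frac{(\gamma^{\otimes2}|F_t|)^2}L-\gamma(g^2)\ge L^3\big(\nu_{t-1}^{\otimes2}|F_{t-1}|\big)^2-C\mathcal R_t.$$

3. Apply (13) to $\Phi(y,y')=g(y)F_t(y,y')$. Since $\mathbb E_{t-1}[\xi g(y)^2]=\gamma(g^2)/L\le C\gamma(|g|)$,
$$K\,|\mathbb E_{t-1}\Delta(gD)|\le CL^2(\mathbb E_{t-1}\xi^3)^{1/2}\big(\mathbb E_{t-1}[\xi g(y)^2]\big)^{1/2}+\gamma(g^2)\le C\mathcal R_t.$$

4. By (14), $|\mathbb E_{t-1}\Delta(D^2)|\le CL^3/K^2\le C\mathcal R_t/K$.

Take expectations and sum over $t$. Since $\mathbb E\Psi_n-\Psi_0\le0$,
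$$\frac1K\sum_{t<n}\mathbb E\Big[L_t^3\big(\nu_t^{\otimes2}|F_t|\big)^2\Big]\le\frac CK\sum_{t\le n}\mathbb E\mathcal R_t.$$
The right side tends to zero by (25), (4) and Hölder's inequality.

Because $\mathbb EL_t=1$, Cauchy–Schwarz gives $(\mathbb E\Pi_t|F_t|)^2\le\mathbb E[L_t^3(\nu_t^{\otimes2}|F_t|)^2]$. Lemma 2(iii) now proves (23). This completes the proof of Theorem 1(i). ∎

### B.7. The terminal estimator and the corollary

*Proof of Theorem 1(ii).* Every subsequence has a further subsequence along which $s$ converges and either $T\to\infty$ or $T$ is constant.

If $T\to\infty$, the Arzelà–Ascoli theorem lets us assume that $\mathbb EA_{\lfloor\tau T\rfloor}/(T\varepsilon^2)\to c(\tau)$ for a Lipschitz $c$, with $c(1)>0$. Part (i) at $\tau=1$ gives (8).

If $T$ is constant, then $K\to\infty$ and $s\to0$. Write $N_T$ as the sum of the $KT$ martingale differences $(\xi^k-1)/(Ks)$. Their fourth moments sum to $O(1/K)$, and their conditional variances sum to $V_T$. By (17) and the martingale CLT, $N_T/\sqrt{\sigma_K^2/(T\varepsilon^2)}$ is asymptotically standard normal. Since $s^{-1}\log L_T-N_T=O_{\mathbb P}(s)$ and $\sigma_K^2/(Ks)=O(s)$, (8) follows. ∎

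*Proof of Corollary 1.* Part (a) was shown in Section B.2.

For (b), pass to a subsequence with $T/K\to\alpha<\infty$. Let $\Omega_0$ be the event that no merge occurs. Then $\mathbb P(\Omega_0)\to e^{-\alpha}$ and $\mathbb E[A_T\mid\Omega_0]=\sigma_\infty^2$. Hence
$$|\sigma_K^2-\sigma_\infty^2|\le\min\Big\{CT\varepsilon^2\,\mathbb P(\Omega_0^c),\ \sqrt{\operatorname{Var}(A_T)/\mathbb P(\Omega_0)}\Big\}.$$
Use the first bound if $\alpha=0$ and the second if $\alpha>0$.

For (c), the pair of last frames of $S_t$ is a Markov chain, and $d_{t+1}$ is a function of it. Consider a window of $2m$ steps. Condition on the merge times and the surviving coordinates, whose law does not depend on the frames.

If a merge occurs in the last $m$ steps, the common frame descends from one initial frame through at least $m$ transitions of $Q$. The final laws from any two initial pairs are then within total variation distance $1/4$. Otherwise the last $m$ transitions act independently on the two coordinates, and the distance is at most $1/2$.

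So the Dobrushin coefficient of every window is at most $1/2$. The covariance of two summands of $A_n$ at lag $j$ is therefore at most $C\varepsilon^42^{-\lfloor j/(2m)\rfloor}$ in absolute value. It follows that
$$\operatorname{Var}(A_n)\le CmT\varepsilon^4=o\big(\varepsilon^4(T+K)^2\big).\qquad∎$$
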